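# The number of connected pieces in consensus halving of graphical cakes among many agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Hobby–Rice theorem, an interval cake can be divided into two shares that $n$ agents all regard as equal, using at most $n+1$ connected pieces in total.

We determine what replaces the constant $1$ when the cake is a graph whose vertices may be shared. For a connected graph $G$, let $c(G)$ be one plus the maximum, over all graphs obtained by collapsing sets of vertices of $G$, of the number of vertices of degree at least three minus the number of independent cycles. We prove that $n+c(G)$ pieces always suffice and that, for every $G$, no smaller constant works for all $n$. In fact, $n+c(G)$ is the exact worst case once $n$ is at least the number of vertices of $G$ of degree at least three. The only possible exception is when $n$ is even and $G$ has no edge cut of size one or three; the worst case is then $n$ or $n+1$. We also treat disconnected graphs. Finally, for a division into $k$ equal shares, we show that $n(k-1)+k$ pieces suffice on any graph with $k$ edge-disjoint spanning trees.

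## 1. Introduction

A **consensus halving** divides a resource, or cake, into two shares that each of $n$ agents values at exactly one half [SS]. For two agents and an interval cake, Austin's moving knives find one with two cuts [Au]. For $n$ agents, Hobby and Rice showed that $n$ cuts are enough [HR], and Alon showed that $n(k-1)$ cuts are enough for $k$ equal shares [A]. On an interval, counting cuts is the same as counting connected pieces: a consensus halving needs $n+1$ pieces in the worst case.

On a network of roads or cables, the two counts are different. Bei, Elkind, Segal-Halevi and Suksompong [BESS] studied such **graphical cakes**, and identified the graphs on which two agents are guaranteed connected proportional shares. Other work concerns envy [IZ, YS] and maximin shares [BHS]. Soltan, Yannakakis and Zussman [SYZ] balance two quantities while partitioning the vertices of a graph into two connected sets.

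The closest work to ours is by Hanke and Pires [HP]. They showed that two agents with arbitrary entitlements can reach consensus on a connected graph of radius $r$ with at most $r+2$ pieces each, found the sharp bound for stars, and left the case of three or more agents open. Their method is to trace the graph by an interval or a circle and to cut that instead. For halving, this method applies to any number of agents. A connected graph with $o$ vertices of odd degree splits into $\max(1,o/2)$ trails, so the Hobby–Rice theorem gives at most $n+\max(1,o/2)$ pieces.

Thus the worst case exceeds $n$ by an amount bounded in terms of the graph alone. In this paper we ask: *which invariant of the graph is this excess?*

For a set $X$ of vertices, let $d(X)$ be the number of edges with exactly one end in $X$; these edges form an **edge cut**. For a partition $\mathcal P$ of the vertices, let $e(\mathcal P)$ be the number of edges joining different parts, and let $b(\mathcal P)$ be the number of parts $X$ with $d(X)\ge3$. The answer is

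$$c(G)=\max_{\mathcal P}\bigl(|\mathcal P|+b(\mathcal P)-e(\mathcal P)\bigr).$$

The partition with one part shows that $c(G)\geq 1$. The formula is a variant of the one in the theorem of Tutte and Nash-Williams [T, NW], by which $G$ has two edge-disjoint spanning trees exactly when $2|\mathcal P|-e(\mathcal P)\le 2$ for all $\mathcal P$.

In Section 2, we replace a single tracing by the space of all divisions. Section 3 obtains the lower bound from stars. Section 4 contains the main topological lemma. Part of its proof follows the approach to matroids in the topological Hall and Helly theorems of Aharoni and Berger [AB] and Kalai and Meshulam [KM], and in Wdowinski's higher-dimensional version [Wd]. Sections 5 and 6 show that a well-connected subgraph can stand in for an edge and use this to reduce the graph, in the spirit of Catlin's reduction method [Ca].

Write $p_n(G)$ for the worst-case total number of pieces needed for a consensus halving among $n$ agents, and $b(G)$ for the number of vertices of degree at least three. Our results are as follows.

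- For every connected graph, $\max_n\,(p_n(G)-n)=c(G)$, and this number can be computed in polynomial time (Section 6).
- If a connected graph has an edge cut of size one or three, then $p_n(G)=n+c(G)$ for all $n\ge b(G)$. Otherwise $p_n(G)=n+1$ for odd $n$, and $p_n(G)\in\{n,n+1\}$ for even $n$ (Section 6). In particular, $n+1$ pieces suffice on every $4$-edge-connected graph, however many odd vertices it has.
- For a graph with components $G_1,\dots,G_s$, where $s\ge2$, we have $p_n(G)=n+\sum_i c(G_i)$ for all $n\ge b(G)$ (Section 7).
- For $k$ equal shares, $n(k-1)+\max_{\mathcal P}(k|\mathcal P|-e(\mathcal P))$ pieces suffice. This is sharp for large $n$ if some maximising partition has $d(X)\ge 2k-1$ for all its parts (Section 8).

For $n<b(G)$ our upper bound need not be sharp, and for two agents it can be weaker than that of [HP]. We do not treat irrational entitlements.

## 2. Setup

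A graph $G=(V,E)$ is finite and may have loops and parallel edges. When it is used as a cake, it has at least one edge and no isolated vertices, and each edge is identified with $[0,1]$. A **valuation** is a non-atomic Borel probability measure on the cake.

A **share** is a finite union of closed, possibly degenerate, subintervals of edges. A **division** is a list of shares that cover the cake and have finite pairwise intersections. As in [BESS, HP], a vertex may therefore lie in several shares. A **piece** is a connected component of a share. So $p_n(G)$ is the least $m$ such that any $n$ valuations admit a consensus halving with at most $m$ pieces.

Isolated points of a share can be discarded. A division into two shares then amounts to a step function with values $+$ and $-$ on each edge. Reading these values along an edge gives an alternating word. We write $x_j$ for the word that starts with $+$ and has $j$ sign changes, and $T$ for the operation that reverses all signs.

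A **pattern** $\sigma$ is a choice of word for every edge $e$, and $j_e$ denotes the number of sign changes on $e$. The divisions with pattern $\sigma$ form an open cell of dimension $\sum_e j_e$, with the positions of the cuts as coordinates. These cells form a CW complex on which $T$ acts freely. Let $C(G)$ be its cellular chain complex over $\mathbb F_2$.

For a single edge,

$$\partial x_j=\partial Tx_j=(1+T)x_{j-1}\qquad(j\ge1),$$

because shrinking the first or last segment deletes one letter, whereas shrinking an inner segment lowers the dimension by two. In general, $C(G)$ is the tensor product of these complexes over the edges, so it has the homology of a point. A **face** of a pattern is obtained by deleting an end letter from one word of length at least two. The closure of a cell consists of the cell and its iterated faces.

We bound the number of pieces by a quantity that is easier to work with.

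**Definition 2.1.** Let $R\subseteq V\times\{+,-\}$ be a set of **marks**. The **node graph** of a pattern $\sigma$ has

- a **node** $(v,a)$ if $(v,a)\in R$, or if some word has the end letter $a$ at $v$;
- a **link** from $(u,a)$ to $(v,a)$ for each edge $uv$ whose word has both end letters equal to $a$.

The **weight** of $\sigma$ is

$$w_R(\sigma)=\#\{\text{components of the node graph}\}+\sum_e 2\lfloor j_e/2\rfloor .$$

We put $w=w_\emptyset$. For a chain $z$, the notation $w_R(z)\le m$ means that every pattern in $z$ has weight at most $m$.

**Lemma 2.2.**

1. *A division with pattern $\sigma$ has at most $w(\sigma)$ pieces.*
2. *Passing to a face does not increase $w_R$.*
3. *Adding a mark increases the weight by $0$ or $1$.*

*Proof.* For (1), keep only the links with $j_e=0$. The number of pieces is the number of components of the resulting graph plus $\sum_e\max(j_e-1,0)$. Restoring the link of an edge with even $j_e\ge2$ loses at most one component, and this is offset by counting $j_e$ instead of $j_e-1$.

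For (2), delete the letter $a$ at the end $u$ of $e=uv$. If $j_e$ is odd, a link appears from $(u,-a)$ to the existing node $(v,-a)$. The node $(u,a)$ disappears only if it was isolated. So the number of components does not increase. If $j_e$ is even, we lose one link and gain at most one node, while the sum drops by two.

For (3), a new mark either changes nothing or adds an isolated node. ∎

### 2.1. A remark on the Borsuk–Ulam theorem

We use the Borsuk–Ulam theorem in its standard homological form; see [Wa].

**Definition 2.3.** A **ladder** is a sequence of chains $z_j\in C_j(G)$, $j\ge0$, such that $z_0$ is a single pattern and $\partial z_j=(1+T)z_{j-1}$ for $j\geq1$.

**Lemma 2.4.** *If $G$ has a ladder with $w(z_j)\le j+\gamma$ for all $j$, then $p_n(G)\le n+\gamma$ for all $n\geq1$.*

*Proof.* The patterns with $w\le n+\gamma$ form a finite $T$-invariant subcomplex $D$, which contains $z_0,\dots,z_n$. Suppose that $D$ contains no consensus halving for the valuations $\mu_1,\dots,\mu_n$. Normalising the vector $(\mu_i(\alpha)-\mu_i(\beta))_i$ of a division $(\alpha,\beta)$ then gives a continuous odd map $D\to S^{n-1}$.

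Give the sphere two antipodal cells in each dimension. By equivariant cellular approximation, we may assume that the map is cellular. The image of $z_0$ is one $0$-cell. Inductively, the ladder equation forces the image of $z_j$ to be exactly one of the two $j$-cells. This is impossible for $j=n$. So $D$ contains a consensus halving, and Lemma 2.2(1) applies. ∎

**Remark 2.5.** Ladders $(y_j)$ and $(z_j)$ on two edge-disjoint graphs give a ladder $(y*z)_j=\sum_{i=0}^j y_i\otimes T^iz_{j-i}$ on their union. Indeed,

$$\partial(y*z)_j=\sum_{i+l=j-1}\Bigl((1+T)y_i\otimes T^{i+1}z_l+y_i\otimes(1+T)z_l\Bigr)=(1+T)(y*z)_{j-1}.$$

## 3. Star cakes and the lower bound

Stars with equally valued edges already serve as hard instances in [BESS]. We allow $k$ shares in the next two lemmas, for use in Section 8.

**Lemma 3.1.** *Give each edge of a star with $2k-1$ edges the value $1/(2k-1)$. Every division into $k\ge 2$ shares of equal value has at least $2k-1$ pieces.*

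*Proof.* A piece containing two leaves would be worth at least $2/(2k-1)>1/k$. ∎

Let $G/\mathcal P$ be obtained by collapsing each part of $\mathcal P$, together with its inner edges, to a vertex. Valuations on $G/\mathcal P$ lift to $G$. A division of $G$ then maps to a division of $G/\mathcal P$ with the same values and no more pieces.

**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be disjoint closed stars or intervals in $G/\mathcal P$. If a division of $G/\mathcal P$ restricts to a division of $Z_i$ with $P_i$ pieces, then it has at least $|\mathcal P|-e(\mathcal P)+\sum_i(P_i-1)$ pieces.*

*Proof.* Let $m(x)$ be the number of shares containing the point $x$. Subdivide so that the shares are subgraphs. Each edge then lies in exactly one share, so the Euler characteristics of the shares sum to

$$|\mathcal P|-e(\mathcal P)+\sum_x(m(x)-1).$$

The Euler characteristic of a graph is at most its number of components, with equality for forests. The same count inside the tree $Z_i$ therefore gives $P_i-1=\sum_{x\in Z_i}(m(x)-1)$, and the lemma follows. ∎

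**Theorem 3.3.** *Let $G$ be connected. If it has an edge cut of size one or three, then $p_n(G)\ge n+c(G)$ for all $n\ge b(G)$. Otherwise $c(G)=1$, and $p_n(G)$ is at least $n+1$ for odd $n$ and at least $n$ for even $n$.*

*Proof.* A cut of size one or three gives a partition into two parts with $|\mathcal P|+b(\mathcal P)-e(\mathcal P)=1$. So in this case $c(G)$ is attained by a partition with at least two parts. Splitting a part into its components does not lower the expression, so we may take all parts to be connected. A connected part with $d(X)\ge3$ contains a vertex of degree at least three, and hence $b(\mathcal P)\le b(G)\le n$.

At each vertex of $G/\mathcal P$ of degree at least three, place a small star with three edges, valued by one agent as in Lemma 3.1. Concentrate each remaining valuation on a small interval, keeping all these supports disjoint. By Lemma 3.2, a consensus halving has at least

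$$|\mathcal P|-e(\mathcal P)+2b(\mathcal P)+(n-b(\mathcal P))=n+c(G)$$

pieces.

Now suppose that there is no such cut. A part contributes $1-d(X)/2$ to the expression defining $c(G)$ if $d(X)\le2$, and $2-d(X)/2$ otherwise. If there are at least two parts, no contribution is positive. So $c(G)=1$.

Concentrate the valuations on disjoint intervals inside one edge. A consensus halving has $j\ge n$ sign changes on that edge, and so $j-1$ pieces in its interior. The two end segments lie in at least one further piece, and in two if $j$ is odd. ∎

## 4. Cakes and pairs of spanning trees

We now turn to upper bounds. By the complex spanned by a set of patterns, we mean their span, with all boundary terms outside the set discarded. We repeatedly use the fact that $H_j$ of a filtered complex vanishes if $H_j$ of every successive quotient does.

**Lemma 4.1.** *Let $G$ be connected, and let $\tau\ge1$ be an integer such that $2|\mathcal P|-e(\mathcal P)\le\tau$ for every partition with at least two parts. Fix marks $R$, and let $F_m\subseteq C(G)$ be spanned by the patterns with $w_R\le m$. Then*

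$$H_j\bigl(C(G)/F_m\bigr)=0\qquad\text{for } m\ge j+\tau,$$

*provided that $\tau\ge2$, or $j$ is odd, or all marks have the same sign.*

*Proof.* Call a pattern **short** if each of its words has one or two letters. Let $Y_h$ be the complex spanned by the short patterns with $w_R=h$.

**Step 1: reduction to short patterns.** Put $a_e=\lfloor j_e/2\rfloor$ and $a=\sum_e a_e$. Filter $C(G)/F_m$ by weight, and then by $a$. No $a_e$ increases on passing to a face, so each quotient is a direct sum over the vectors $(a_e)$.

Consider a summand of weight $m'>m$. Shorten each word by $2a_e$ letters, keeping its end letters. This preserves the node graph, and identifies the summand with $Y_{m'-2a}$ while lowering degrees by $2a$. Now $j-2a<(m'-2a)-\tau$, and $j-2a$ has the parity of $j$. So it suffices to prove that

$$H_i(Y_h)=0\qquad\text{for } i<h-\tau,\tag{4.1}$$

except in the case where $\tau=1$, $(i,h)=(0,2)$ and there are marks of both signs.

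**Step 2: layouts.** A **layout** $\mathcal Q$ is a family of disjoint nonempty subsets of $V\times\{+,-\}$, called blocks, each involving only one sign. Let $N(\mathcal Q)$ be the union of the blocks. For $R\subseteq N(\mathcal Q)$, let $L_R(\mathcal Q)$ be spanned by the short patterns whose node graph, with marks $R$, has exactly these blocks as its components.

By the proof of Lemma 2.2(2), a face of a short pattern that has the same weight either has more nodes, or has the same nodes and the same components. Hence $Y_h$ has a filtration by decreasing number of nodes, whose quotients are direct sums of complexes $L_R(\mathcal Q)$ with $|\mathcal Q|=h$.

Let $\mathcal Q^*=\{V\times\{+\},\,V\times\{-\}\}$. In Steps 3 and 4 we show that, for all $\mathcal Q\ne\mathcal Q^*$ and all $R\subseteq N(\mathcal Q)$,

$$H_i(L_R(\mathcal Q))=0\qquad\text{for } i<|\mathcal Q|-\tau.\tag{4.2}$$

**Step 3: all nodes marked.** Suppose that $R=N(\mathcal Q)$. Let $U$ be spanned by the short patterns that have no nodes outside $R$ and no links between different blocks. These conditions concern one edge at a time, so $U=\bigotimes_e U_e$.

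Partition $V$ by placing $u$ and $v$ in the same part when, for every block and its sign $a$, the block contains both or neither of $(u,a)$ and $(v,a)$. Call this partition $\mathcal P$. Each block lies over a union of parts, and at most two blocks lie over any part. Thus $|\mathcal Q|\le2|\mathcal P|$.

Let $e=uv$ join different parts, and say that some block contains $(u,a)$ but not $(v,a)$. The one-letter word $a$ is not in $U_e$. If the one-letter word $-a$ is in $U_e$, then so is the word with $a$ at $u$ and $-a$ at $v$, and the first is the boundary of the second. So $H_0(U_e)=0$. By the Künneth formula, $H_i(U)=0$ for $i<e(\mathcal P)$.

If $|\mathcal P|\ge2$, then $e(\mathcal P)\ge2|\mathcal P|-\tau\ge|\mathcal Q|-\tau$. If $|\mathcal P|=1$, then $|\mathcal Q|\le1\le\tau$, because $\mathcal Q\ne\mathcal Q^*$. In both cases, $H_i(U)=0$ for $i<|\mathcal Q|-\tau$.

Now filter $U$ by weight. The bottom term is $L_R(\mathcal Q)$. The other quotients are sums of complexes $L_R(\mathcal Q')$, where $\mathcal Q'$ properly refines $\mathcal Q$; in particular $\mathcal Q'\ne\mathcal Q^*$. By downward induction on the number of blocks, $H_{i+1}(U/L_R(\mathcal Q))=0$ for $i<|\mathcal Q|-\tau$. The exact sequence

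$$H_{i+1}(U/L_R(\mathcal Q))\to H_i(L_R(\mathcal Q))\to H_i(U)$$

now gives (4.2).

**Step 4: removing marks.** We use induction on $|N(\mathcal Q)\setminus R|$. Take $x\in N(\mathcal Q)\setminus R$ and put $R'=R\cup\{x\}$. If $\{x\}$ is not a block, then $L_R(\mathcal Q)=L_{R'}(\mathcal Q)$, and we are done.

If $\{x\}$ is a block, consider the patterns of $L_{R'}(\mathcal Q)$ in which no end letter produces the node $x$. They span a subcomplex: a face that produces $x$ also links it to a different node, and so is discarded. This subcomplex is $L_R(\mathcal Q')$, where $\mathcal Q'$ is $\mathcal Q$ without the block $\{x\}$, and the quotient is $L_R(\mathcal Q)$. We obtain an exact sequence

$$H_i(L_{R'}(\mathcal Q))\to H_i(L_R(\mathcal Q))\to H_{i-1}(L_R(\mathcal Q')).$$

Here $\mathcal Q'\ne\mathcal Q^*$ and $|\mathcal Q'|=|\mathcal Q|-1$. By induction, both outer terms vanish for $i<|\mathcal Q|-\tau$. This proves (4.2).

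**Step 5: the layout $\mathcal Q^*$.** As $|\mathcal Q^*|=2$, this layout affects (4.1) only when $\tau=1$ and $(i,h)=(0,2)$. We may then assume that all marks have the sign $+$. By Step 2, $L_R(\mathcal Q^*)$ is a subcomplex of $Y_2$, and by (4.2) the quotient has $H_0=0$. So it is enough to show that each $0$-dimensional pattern $\sigma$ of $L_R(\mathcal Q^*)$ is a boundary in $Y_2$.

The edges with sign $-$ in $\sigma$ form a nonempty connected graph. List them as $f_1,\dots,f_q$ so that every initial segment is connected. Change $f_q,\dots,f_1$ to $+$, in this order. For $l>1$, change $f_l$ through a two-letter word whose letter $-$ is at a vertex of $f_1\cup\dots\cup f_{l-1}$. For $f_1$, use either two-letter word.

Every pattern on this path has one component of each sign, except the last, which has weight $1$ and is discarded in $Y_2$. So the boundary of the path in $Y_2$ is $\sigma$. ∎

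**Remark 4.2.** Lemma 4.1 lets us extend ladders. Given $z_0,\dots,z_{j-1}$, the chain $(1+T)z_{j-1}$ is a reduced cycle, since $(1+T)^2=0$. It is therefore a boundary in $C(G)$. If it lies in $F_m$ and $H_j(C(G)/F_m)=0$, then it is the boundary of some $z_j\in F_m$.

Let $\tau(G)=\max_{\mathcal P}(2|\mathcal P|-e(\mathcal P))$, where the maximum is over all partitions, so that $\tau(G)\ge2$. Let $\ell(G)$ be the number of vertices of degree one.

**Theorem 4.3.** *Every connected graph $G$ has a ladder with $w(z_j)\le j+\tau(G)-\ell(G)$. In particular, $p_n(G)\le n+2$ if $G$ has two edge-disjoint spanning trees.*

*Proof.* Mark every vertex of degree one with both signs. Exactly one end letter lies at such a vertex, so $w_R=w+\ell(G)$. Each $F_m$ is $T$-invariant. Apply Lemma 4.1 with $\tau=\tau(G)$. For $j=0$ it shows that $F_\tau$ contains a $0$-dimensional pattern $z_0$. Remark 4.2 then gives $z_j\in F_{j+\tau}$ for every $j$.

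Two edge-disjoint spanning trees force $e(\mathcal P)\ge2(|\mathcal P|-1)$, and so $\tau(G)=2$. The last claim now follows from Lemma 2.4. ∎

## 5. Robust cakes

The quantity $\tau(G)$ counts every part twice, whereas $c(G)$ counts a part with $d(X)\le2$ only once. To close this gap, we show that certain subgraphs can be treated as single edges.

**Definition 5.1.** A graph is **robust** if $e(\mathcal P)\ge2|\mathcal P|-1$ for every partition with at least two parts.

A graph $H$ with vertices $s$ and $t$, possibly equal, is **edge-like** if it has a ladder with

$$w_{R_j}(z_j)\le j+1,\qquad\text{where } R_j=\{(s,+),\,(t,(-1)^j)\}.$$

Robust graphs are connected, and $4$-edge-connected graphs are robust. The marks $R_j$ imitate the end letters of the word $x_j$.

**Lemma 5.2.** *A path of two edges from $s$ to $t$ is edge-like. So is every robust graph with at least one edge, for any choice of $s$ and $t$.*

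*Proof.* For the path, use the ladder $x*x$ of Remark 2.5. With marks $R_j$, each pattern in $(x*x)_j$ has three nodes, and its node graph is a forest. Each edge contributes $j_e-1$ to the weight once its link, if any, is taken into account. So the weight is $3+(j-2)=j+1$.

For a robust graph, let $z_0$ give every edge the sign $+$; its weight is $1$. Suppose that $z_{j-1}$ has been chosen. The set $R_j$ is obtained from each of $R_{j-1}$ and $TR_{j-1}$ by changing one mark. By Lemma 2.2(3),

$$w_{R_j}\bigl((1+T)z_{j-1}\bigr)\le j+1.$$

Either $j$ is odd, or both marks in $R_j$ have the sign $+$. So Lemma 4.1 applies with $\tau=1$ and $m=j+1$, and Remark 4.2 supplies $z_j$. ∎

To **substitute** $H$ for an edge $f$ running from $u$ to $v$, delete $f$, add a disjoint copy of $H$, and identify $s$ with $u$ and $t$ with $v$. If $s=t$, this also identifies $u$ with $v$.

**Lemma 5.3.** *Let $G$ be obtained by substituting an edge-like graph for an edge of $G'$. If $G'$ has a ladder whose $j$th term has $w\le j+\gamma$ for all $j$, then so does $G$.*

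*Proof.* Let $(z_j)$ be the ladder of the edge-like graph. Send the words $x_j$ and $Tx_j$ on $f$ to $z_j$ and $Tz_j$, and leave the other edges unchanged. This defines a chain map $C(G')\to C(G)$ that commutes with $T$ and takes ladders to ladders. We check that it does not increase $w$.

By symmetry, consider a pattern $\sigma'$ with the word $x_j$ on $f$. Let $\sigma$ be obtained by replacing this word by a pattern $\eta$ of $z_j$. Let $O$ be the node graph of $\sigma'$ with the link of $f$, if any, removed. Put

$$\omega=\#\{\text{components of }O\}+\sum_{e\ne f}2\lfloor j_e/2\rfloor.$$

Put $\varepsilon=1$ if $(u,+)$ and $(v,(-1)^j)$ lie in the same component of $O$, which requires $j$ to be even, and $\varepsilon=0$ otherwise. In every case, $w(\sigma')=\omega+j-1+\varepsilon$.

Take the disjoint union of $O$ and the node graph of $\eta$ with marks $R_j$. Their combined weight is at most $\omega+j+1$. Identifying $(s,+)$ with $(u,+)$ lowers this by one. If $\varepsilon=0$, identifying $(t,(-1)^j)$ with $(v,(-1)^j)$ lowers it by one more, since the component of the latter node was not involved in the first identification.

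The node graph of $\sigma$ is obtained from the result by making any remaining identifications and forgetting the marks. Neither step increases the weight, so $w(\sigma)\le\omega+j-1+\varepsilon=w(\sigma')$. ∎

## 6. Connected graphical cakes

**Theorem 6.1.** *Let $G$ be a connected graphical cake. Any $n\geq1$ agents have a consensus halving of $G$ with at most $n+c(G)$ pieces. Moreover:*

1. *if $G$ has an edge cut of size one or three, then $p_n(G)=n+c(G)$ for all $n\ge b(G)$;*
2. *otherwise $c(G)=1$, and $p_n(G)=n+1$ for odd $n$, while $p_n(G)\in\{n,n+1\}$ for even $n$.*

*In both cases, $\max_n\,(p_n(G)-n)=c(G)$.*

*Proof.* By Lemma 2.4 and Theorem 3.3, it is enough to find a ladder with $w(z_j)\le j+c(G)$. We use induction on the number of edges.

Among the partitions maximising $2|\mathcal P|-e(\mathcal P)$, choose one with the most parts. Every part $X$ then induces a robust graph $G[X]$. Indeed, refining $X$ by a partition $\mathcal P'$ with at least two parts changes the expression by $2(|\mathcal P'|-1)-e(\mathcal P')$, and this change must be negative.

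If $\mathcal P$ has one part, then $G$ is robust, and Lemma 5.2 gives a ladder with $w(z_j)\le j+1$. Otherwise there are three cases.

*Case (i): some part has $d(X)=2$.* Let its outgoing edges be $us$ and $tv$, with $s,t\in X$. Form $G'$ by replacing $G[X]$ and these two edges by one edge $uv$.

Every partition of $G'$ extends to $G$, by adding $X$ to the part containing $u$. This does not change $|\mathcal P|$, $b(\mathcal P)$ or $e(\mathcal P)$, so $c(G')\le c(G)$.

If $G[X]$ has no edges, we recover $G$ by subdividing $uv$. Otherwise, we subdivide twice and substitute $G[X]$ for the middle edge. Subdividing is the same as substituting a path of two edges. So the induction hypothesis for $G'$, with Lemmas 5.2 and 5.3, gives the required ladder.

*Case (ii): some part has $d(X)=1$, and $G[X]$ has an edge.* Form $G'$ by collapsing $G[X]$ to a leaf. Again partitions of $G'$ lift to $G$, so $c(G')\le c(G)$.

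To recover $G$, subdivide the edge at this leaf and substitute $G[X]$ for its outer half, taking $s=t$ to be the end in $X$ of the outgoing edge. We conclude as in Case (i).

*Case (iii): neither of the above holds.* Then each part with $d(X)\le2$ is a single vertex of degree one. Hence $|\mathcal P|-b(\mathcal P)\le\ell(G)$, and

$$\tau(G)-\ell(G)\le|\mathcal P|+b(\mathcal P)-e(\mathcal P)\le c(G).$$

Theorem 4.3 gives the required ladder. ∎

**Remark 6.2.** The proof computes $c(G)$ in polynomial time. The partition it uses maximises $(2+\delta)|\mathcal P|-e(\mathcal P)$ for $\delta=1/(|V|+1)$, and so can be found by Cunningham's optimal attack algorithm [Cu].

Apply Cases (i) and (ii) until a graph $G^*$ is reached that is robust or falls under Case (iii). Let $\gamma$ be $1$ or $\tau(G^*)-\ell(G^*)$, respectively. The proof shows that $\gamma\le c(G)$ and that $p_n(G)\le n+\gamma$ for all $n$. By Theorem 3.3, $\gamma=c(G)$.

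**Example 6.3.** A tree has $c(G)=b(G)+1$. The partition into single vertices attains this value, and a partition into connected parts has $e(\mathcal P)=|\mathcal P|-1$ and $b(\mathcal P)\le b(G)$. So a star with at least three edges has $p_n=n+2$ for all $n\ge1$, in agreement with the four pieces found in [HP] for two agents.

The complete graph $K_{2m}$ is robust for $m\ge3$. It therefore needs at most $n+1$ pieces, whereas tracing by trails gives the bound $n+m$.

## 7. General graphical cakes

For disconnected graphs, the exception for even $n$ disappears.

**Theorem 7.1.** *Let $G$ have components $G_1,\dots,G_s$, where $s\ge2$, and let $n\geq1$. Then $p_n(G)\le n+\sum_i c(G_i)$, with equality whenever $n\ge b(G)$.*

*Proof.* Combine the ladders of the components using Remark 2.5. Weights add, so Lemma 2.4 gives the upper bound.

For the lower bound, we concentrate $n_i$ of the valuations on $G_i$ in such a way that $G_i$ needs at least $n_i+c(G_i)$ pieces. If $G_i$ has a cut of size one or three, Theorem 3.3 allows any $n_i\ge b(G_i)$. Otherwise it allows any odd $n_i$, and $n_i=0$ also works because $c(G_i)=1$.

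If there are components of the first kind, distribute all the agents among them. If there are none, take $n_1=n$ for odd $n$, and $(n_1,n_2)=(1,n-1)$ for even $n$. ∎

## 8. More than two shares

Finally, we extend Alon's theorem to graphs. Put $\tau_k(G)=\max_{\mathcal P}(k|\mathcal P|-e(\mathcal P))$. This equals $k$ when $G$ has $k$ edge-disjoint spanning trees.

**Theorem 8.1.** *For any $k\ge2$ and any $n\geq1$ valuations on a graphical cake $G$, there is a division into $k$ shares, each worth $1/k$ to every agent, with at most $n(k-1)+\tau_k(G)$ pieces. If $\tau_k(G)$ is attained by a partition $\mathcal P$ whose parts all have $d(X)\ge2k-1$, then this bound is sharp for $n\ge|\mathcal P|$.*

To pass from prime $k$ to all $k$, we prove a statement about matroids. Related results on balanced partitions into bases appear in [ALRV, BLRT]. For a matroid on $E$ with rank function $r$, put

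$$r_k(F)=\min_{A\subseteq F}\bigl(k\,r(A)+|F\setminus A|\bigr).$$

By the matroid union theorem [O], $r_k$ is the rank function of the matroid whose independent sets are the unions of $k$ independent sets. In particular, $(r_q)_p=r_{pq}$.

Regard the elements of $E$ as disjoint intervals. For a division of their union, let $E_a$ be the set of intervals lying wholly in share $a$. Let $\iota=\sum_e\max(j_e-1,0)$ be the number of inner segments, where $j_e$ is the number of cuts in $e$.

**Lemma 8.2.** *For any $n\geq1$ valuations on these intervals and any $k\ge2$, there is a division into $k$ shares, each worth $1/k$ to every agent, with*

$$\iota-\sum_a r(E_a)\le n(k-1)-r_k(E).$$

*Proof.* **Prime $k$.** We now use words in $k$ letters with no two consecutive letters equal, and coefficients in $\mathbb F_k$. The boundary of a word is the signed sum of the deletions of one letter that leave such a word. This is the normalised complex of the simplicial set of all words, which is contractible. So the product over $E$ again has the homology of a point.

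The function $W=\iota-\sum_a r(E_a)$ does not increase on faces. The complex spanned by the patterns with $W=h$ is a direct sum of complexes $L(i,A_1,\dots,A_k)$, in which $\iota=i$ and the closure of $E_a$ is the flat $A_a$. We claim that these have no homology in degrees below $h+r_k(E)$.

Let $U$ be spanned by the patterns with $\iota=i$ and $E_a\subseteq A_a$ for all $a$. Fixing the number $i_e$ of inner segments in each interval splits $U$ into a direct sum of tensor products. A factor with $i_e>0$ lies in degree $i_e+1$. A factor with $i_e=0$ has $H_0=0$ if $e\notin A_{a'}$ for some $a'$, since each permitted letter $a$ is then, up to sign, the boundary of the word $aa'$. With $B=\bigcap_a A_a$, the homology of $U$ therefore vanishes in degrees below

$$i+|E\setminus B|\ \ge\ i+r_k(E)-k\,r(B)\ \ge\ h+r_k(E).$$

Now $L(i,A_1,\dots,A_k)$ is a subcomplex of $U$. The quotient is filtered by complexes of the same kind, with smaller flats and hence $W\ge h+1$. The claim follows by induction on $\sum_a r(A_a)$, using the exact sequence in Step 3 of Lemma 4.1.

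Let $D$ be the finite subcomplex on which $W\le n(k-1)-r_k(E)$. By the claim, the homology of the whole space relative to $D$ vanishes in degrees up to $n(k-1)$. So $D$ is nonempty, and has no reduced homology below degree $n(k-1)$. The group $\mathbb Z_k$ acts freely on $D$ by rotating the letters.

We use the following case of a lemma of Volovikov [V]: for prime $k$, a nonempty finite free $\mathbb Z_k$-complex with no reduced $\mathbb F_k$-homology below degree $M$ has no equivariant map to $S^{M-1}$ with a free action.

The numbers $\mu_l(\alpha_a)-1/k$, for valuations $\mu_l$ and shares $\alpha_a$, define an equivariant map from $D$ to the space of $n\times k$ matrices with zero row sums. This space has dimension $n(k-1)$, and the action on its unit sphere is free. So the map has a zero.

**Composite $k=pq$.** As in [A], we divide in two stages, using induction on $k$. First apply the lemma with $p$ shares and the rank function $r_q$. This gives

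$$\iota-\sum_a r_q(E_a)\le n(p-1)-r_k(E).$$

Share $a$ consists of $E_a$ and some segments of cut intervals. Give it the original matroid on $E_a$, with each of these segments added as a coloop, and apply the lemma to it with $q$ shares.

Suppose that this second stage cuts $s_a$ of the segments, has $\iota_a$ inner segments, and leaves the intervals $E_{ab}\subseteq E_a$ whole in its share $b$. After cancelling the uncut coloops, its conclusion reads

$$\iota_a+s_a-\sum_b r(E_{ab})\le n(q-1)-r_q(E_a).$$

The combined division has $\iota+\sum_a(\iota_a+s_a)$ inner segments. Adding the inequalities proves the lemma, since $n(p-1)+pn(q-1)=n(k-1)$. ∎

*Proof of Theorem 8.1.* Apply Lemma 8.2 to the cycle matroid of $G$. Every piece is an inner segment or contains a vertex, and at most $|V|-r(E_a)$ pieces of share $a$ contain a vertex. So there are at most $n(k-1)+k|V|-r_k(E)$ pieces.

Take a set $A$ attaining the minimum in $r_k(E)$, and let $\mathcal P$ be the partition into the components of $(V,A)$. Then

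$$k|V|-r_k(E)=k|\mathcal P|-|E\setminus A|\le k|\mathcal P|-e(\mathcal P)\le\tau_k(G).$$

For sharpness, let $\mathcal P$ be as in the statement. Place a small star with $2k-1$ edges at each vertex of $G/\mathcal P$, valued by one agent as in Lemma 3.1. Give each remaining agent an interval, keeping all supports disjoint. Lemma 3.2 gives at least

$$|\mathcal P|-e(\mathcal P)+(2k-2)|\mathcal P|+(k-1)(n-|\mathcal P|)=n(k-1)+\tau_k(G)$$

pieces. ∎

**Remark 8.3.** The graph $K_{2k}$ has $k$ edge-disjoint spanning trees, and its partition into single vertices shows that the bound $n(k-1)+k$ is sharp for $n\ge2k$. By merging shares, Theorem 8.1 also gives a weighted consensus division among $n$ agents whose entitlements are multiples of $1/k$. For $k\ge3$, we do not know the exact worst case on an arbitrary graph.
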